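# Worst-case performance of the gradient method: a short proof for step sizes in [0,1], and the exact bound for two steps in [0,2]

Claude

*Autonomous unpublished manuscript*

## Abstract

Daccache's thesis conjectures the exact worst-case objective accuracy after two gradient steps with normalized sizes in $[0,2]$. Its Theorem 5.5 proves the case of smooth convex functions and step sizes in $[0,1]$. We give a short proof of that theorem, valid for any number of steps in $[0,1]$. The proof follows one scalar along the iterates with the triangle inequality, and needs no multipliers, matrices or auxiliary points. By a separate and longer argument, we then prove the two-step conjecture on all of $[0,2]^2$, for smooth convex and smooth strongly convex functions.

# Chapter 1. Introduction

The performance estimation framework [DT14, THG17] expresses the worst case of a first-order method as a semidefinite program. Its numerical solutions often suggest a formula long before a readable proof is available. For two steps of the gradient method (GM), Daccache obtained in this way a maximum of four functions [Dac19, Conjectures 4.3 and 4.4]. He proved it for convex functions and step sizes at most one [Dac19, Theorem 5.5], using guessed multipliers and a computer study of the eigenvalues of a matrix.

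Other proofs for small step sizes are known. Drori and Teboulle [DT14] treat constant steps with a dual certificate. Teboulle and Vaisbourd [TV23] use a weighted summation, a refined descent inequality and the monotonicity of the gradient norm. Grimmer and Shen [GS26] allow noise and steps up to $3/2$, using an auxiliary sequence and a quadratic identity. They interpret their induction through Moreau envelopes, which Condat and Richtárik [CR26] use directly as a potential. Our proof needs none of these weighted sums, auxiliary sequences or envelopes.

Beyond small steps, the conjecture is known for equal step sizes [Kim24] and for particular optimized pairs [GSW25, ZJ26]. Eloi [Elo22] identified functions reaching the conjectured values. We know of no earlier proof on the whole square.

The text has three parts:

- Chapter 2 recalls and proves the one classical inequality we need.
- Chapter 3 gives the short proof of [Dac19, Theorem 5.5], including exactness. The statement is known, and the contribution is the proof.
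- Chapter 4, which is independent of Chapter 3, proves the two conjectures.

# Chapter 2. The interpolation inequality

**Notations 2.1.** Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth $\mu$-strongly convex functions on $\mathbb R^d$. We assume that $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$, and we run
$$x_i=x_{i-1}-\frac{h_i}{L}\nabla f(x_{i-1}).\tag{GM}$$
We write $f_i=f(x_i)$ and $g_i=\nabla f(x_i)$. Dividing $f$ by $L$, we take $L=1$ in all proofs.

**Lemma 2.1** ([Nes04, Theorem 2.1.5]). *For $f\in\mathcal F_{0,1}$ and any two points $x_i,x_j$,*
$$I(i,j):\qquad f_j\ge f_i+\langle g_i,x_j-x_i\rangle+\tfrac12\|g_i-g_j\|^2 .$$

*Proof.* Convexity and smoothness give
$$f_i+\langle g_i,z-x_i\rangle\le f(z)\le f_j+\langle g_j,z-x_j\rangle+\tfrac12\|z-x_j\|^2.$$
Take $z=x_j+g_i-g_j$. □

# Chapter 3. Small step sizes

The Huber function of slope $m$ equals $m\|x\|-m^2/2$ for $\|x\|\ge m$, and $\|x\|^2/2$ otherwise. It is the worst-case example of [DT14]. At each iterate, we consider the Huber function centered at $x_*$ that takes the value $f_i-f_*$ there. Its slope never increases, and the iterates approach $x_*$ at least as fast as that slope prescribes.

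**Theorem 3.1.** *Let $f\in\mathcal F_{0,L}$, let $h_1,\dots,h_N\in[0,1]$, and put $T=h_1+\dots+h_N$. Then*
$$f(x_N)-f_*\le\frac{LR^2}{2}\,\frac1{1+2T},$$
*and the bound is attained. The case $N=2$ is [Dac19, Theorem 5.5].*

*Proof.* Take $x_*=0$ and $f_*=0$, and put $r_i=\|x_i\|$. Inequality $I(i,*)$ reads $\|x_i-g_i\|^2\le r_i^2-2f_i$. So we can define $m_i=r_i-\sqrt{r_i^2-2f_i}\in[0,r_i]$, which satisfies
$$f_i=m_ir_i-\tfrac12m_i^2,\qquad \|x_i-g_i\|\le r_i-m_i .$$
Write $h=h_{i+1}$, so that $x_{i+1}=(1-h)x_i+h(x_i-g_i)$. The triangle inequality gives
$$\|g_i\|\ge m_i,\qquad r_{i+1}\le r_i-hm_i.\tag{3.1}$$
By $I(i+1,i)$, together with $h\le1$ and $h\|g_i\|\ge r_i-r_{i+1}$,
$$f_i-f_{i+1}\ge\tfrac h2\big(\|g_i\|^2+\|g_{i+1}\|^2\big)\ge h\|g_i\|\,\|g_{i+1}\|\ge(r_i-r_{i+1})\,m_{i+1}.\tag{3.2}$$
Hence $f_i\ge m_{i+1}r_i-\frac12m_{i+1}^2$. The map $m\mapsto mr_i-\frac12m^2$ is increasing on $[0,r_i]$, and $m_{i+1}\le r_{i+1}\le r_i$. Therefore $m_{i+1}\le m_i$.

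Now (3.1) gives $r_N\le R-Tm_N$, so
$$f_N\le m_NR-\frac{1+2T}{2}\,m_N^2\le\frac{R^2}{2(1+2T)}.$$

For the Huber function of slope $m=R/(1+2T)$ and $\|x_0\|=R$, we get $r_N=R-Tm\ge m$, and equality holds. □

## Summary

For $N=2$, the proof uses the same five interpolation inequalities as [Dac19], but it never forms a weighted combination of them. The first inequality in (3.2) is the descent inequality of [TV23]. The ingredient we have not seen elsewhere is the monotonicity of the slopes $m_i$.

# Chapter 4. Two step sizes in [0,2]

## Introduction

In this chapter $\mu\in[0,1)$ denotes the inverse condition number. We write $h=h_1$, $k=h_2$ and
$$\nu=1-\mu,\quad a=h-1,\quad b=k-1,\quad\eta=1-\mu h,\quad\xi=1-\mu k,\quad\theta=1+\nu h .$$
With $H(t)=\mu t^2/(1-\nu t^2)$, the four regimes of [Dac19] (S for small, B for big) have the values
$$W_{SS}=H(\eta\xi),\qquad W_{SB}=\frac{b^2\eta^2}{\theta^2},\qquad W_{BS}=a^2H(\xi),\qquad W_{BB}=a^2b^2 .$$
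Let $W$ be their maximum. For $\mu=0$ we take the limit:
$$W=\max\Big(\frac1{1+2h+2k},\ \frac{(1-k)^2}{(1+h)^2},\ \frac{(1-h)^2}{1+2k},\ (1-h)^2(1-k)^2\Big).$$

**Theorem 4.1** ([Dac19, Conjectures 4.3 and 4.4]). *Let $0\le\mu<1$ and $(h_1,h_2)\in[0,2]^2$. For every $f\in\mathcal F_{\mu L,L}$,*
$$f(x_2)-f_*\le\frac{LR^2}2\,W,$$
*and $W$ cannot be replaced by a smaller constant.*

We may assume $\mu,h,k>0$. Zero steps follow because $f(x_2)$ is Lipschitz in $(h,k)$, uniformly in $f$. For $\mu=0$, apply the bound to $(1-\varepsilon)f+\frac\varepsilon2\|\cdot-x_*\|^2$ and let $\varepsilon\to0$. Exactness passes to this limit because $\mathcal F_{\varepsilon,1}\subset\mathcal F_{0,1}$.

## 4.1 Preliminaries

**Scalar relations.** We use throughout
$$a+\eta=\nu h,\qquad b+\xi=\nu k,\qquad\theta=h+\eta,\qquad\eta+a\theta=\nu h^2 .$$
For $C>0$ and $|t|\le 1$, the inequality $H(t)\le C$ is equivalent to $t^2(\nu+\mu/C)\le1$. For every $\sigma$,
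$$a^2(\nu+\mu\sigma)-\eta^2(\nu a^2+\mu\sigma)=\mu\nu h\,\big[a^2(1+\eta)-\sigma(\eta-a)\big].\tag{4.1}$$
Taking $\sigma=1$ shows that $a^2-H(\eta)$ has the sign of $a-\eta(1-a)$. Likewise, $b^2-H(\xi)$ has the sign of
$$c:=b-\xi(1-b).$$
We also have
$$W_{SS}\le W_{SB}\qquad\text{if }k=2\text{ or }\xi\le0.\tag{4.2}$$
Indeed, $\xi=\nu-\mu b$ gives $\xi^2\le(1-4\mu\nu)b^2$ in both cases. Since $\mu\theta^2+\nu\eta^2=1+\mu\nu h^2\le1+4\mu\nu$, we get $\xi^2(\mu\theta^2+\nu\eta^2b^2)\le b^2$, which implies (4.2).

**Envelopes.** Put $M_0f=f$ and, for $s>0$,
$$M_sf(x)=\min_z\Big\{f(z)+\frac{\|x-z\|^2}{2s}\Big\}.$$
The operator $M_s$ preserves order and divides a function $\frac12\|\cdot-v\|^2$ by $1+s$. As $f\le f_*+\frac12\|\cdot-x_*\|^2$, the upper bound in Theorem 4.1 follows from
$$f(x_2)\le M_{1/W-1}f(x_0).\tag{4.3}$$

**Rescaling.** For $\ell\ge1$, we may replace $(f,\mu,h,k,s)$ by $(f/\ell,\mu/\ell,\ell h,\ell k,\ell s)$. The new function lies in $\mathcal F_{\mu/\ell,1}$, and $M_{\ell s}(f/\ell)=(M_sf)/\ell$. The iterates, $\eta$ and $\xi$ are unchanged. Enlarging the class until two regimes meet is an idea of [Kim24].

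**Normalization.** To prove an upper bound by $M_{s'}f(x_0)$, let $z$ be the minimizer defining it, so that $x_0=z+s'\nabla f(z)$. Move the origin to $z-\nabla f(z)$, and add a constant to $f$ so that $f(z)=\frac12\|z\|^2$. Then $\nabla f(z)=z$ and
$$2M_{s'}f(x_0)=\frac{\|x_0\|^2}{1+s'}.$$
The function $e=(f-\frac\mu2\|\cdot\|^2)/\nu$ lies in $\mathcal F_{0,1}$. To each point $x$, attach
$$w=\nabla e(x),\qquad y=x-w,\qquad\varphi=e(x)-\tfrac12\|w\|^2 .$$
At $z$ we have $y=0$ and $\varphi=0$. The two steps, and Lemma 2.1 for $e$, become
$$x_1=\eta y_0-aw_0,\qquad x_2=\xi y_1-bw_1,\qquad\varphi_i-\varphi_j\le\langle w_i,y_i-y_j\rangle.\tag{4.4}$$

Let $p_0,p_1\ge0$ with $p_0+p_1\le1$. Put $\bar y=p_0y_0+p_1y_1$ and $\bar\varphi=p_0\varphi_0+p_1\varphi_1$. Compare any point $x$ with $x_0,x_1,z$ through (4.4), with weights $p_0,p_1,1-p_0-p_1$. This gives
$$e(x)\le\bar\varphi+\langle w,x-\bar y\rangle-\tfrac12\|w\|^2\le\bar\varphi+\tfrac12\|x-\bar y\|^2,$$
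and hence
$$2f(x)\le2\nu\bar\varphi+\mu\|x\|^2+\nu\|x-\bar y\|^2=2\nu\bar\varphi+\mu\nu\|\bar y\|^2+\|x-\nu\bar y\|^2.\tag{4.5}$$

## 4.2 One step of GM

The next lemma says that it suffices to test two quadratics. It extends the envelope estimates of [GS26, CR26], where $s'=s+2h$, to big steps and strong convexity.

**Lemma 4.2.** *Let $f\in\mathcal F_{\mu,1}$ with $0<\mu<1$, and let $h>0$ and $0\le s\le s'$. Suppose that*
$$(1-\lambda h)^2(1+\lambda s')\le1+\lambda s\qquad\text{for }\lambda=\mu\text{ and }\lambda=1 .$$
*Then $M_sf(x_1)\le M_{s'}f(x_0)$.*

*Proof.* The displayed inequality holds at $\lambda=1$, is strict at $\lambda=1/h$, and fails for large $\lambda$. So it is an equality at some $\ell\ge1$ with $\ell h>1$. After rescaling by $\ell$, we have $0<a\le1$ and $\sigma:=1+s=a^2(1+s')$. The hypothesis at $\mu$ then says that the bracket in (4.1) is nonnegative.

Normalize, and apply $M_s$ to (4.5) with $p_0=ah/(\sigma+a)\in[0,1]$ and $p_1=0$. Since $\varphi_0\le\langle w_0,y_0\rangle$,
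$$\begin{aligned}
2M_sf(x_1)&\le2\nu p_0\langle w_0,y_0\rangle+\mu\nu p_0^2\|y_0\|^2+\tfrac1\sigma\|(\eta-\nu p_0)y_0-aw_0\|^2\\
&=\frac{a^2}\sigma\|x_0\|^2-\frac{\nu h\,[a^2(1+\eta)-\sigma(\eta-a)]}{(\sigma+a)^2}\,\|y_0\|^2\ \le\ 2M_{s'}f(x_0).\qquad\square
\end{aligned}$$

## 4.3 Two steps of GM

We prove (4.3) in three cases. Put $\rho=\max(a,\eta/\theta)$.

### Case 1: $b^2\le H(\xi)$ or $\eta\le|a|$

Let $V=\max(H(\xi),b^2)$, so that $0<W\le V\le1$. Put $s=1/V-1$ and $s'=1/W-1$. Lemma 4.2, applied to the second step, gives $f(x_2)\le M_sf(x_1)$.

We apply it again to the first step. The hypothesis at $\lambda=1$ is $a^2V\le W$, which holds. The hypothesis at $\lambda=\mu$ is
$$\eta^2(\nu+\mu/W)\le\nu+\mu/V .$$
If $V=H(\xi)$, this is $W_{SS}\le W$. If $\eta\le|a|$, then $\eta^2\le a^2\le1$ because $\eta\ge-a$, and it follows from $a^2V\le W$. So $M_sf(x_1)\le M_{s'}f(x_0)$, which proves (4.3).

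Outside Case 1 we have $\eta>|a|$ and $c>0$, and the latter forces $b>0$. Since $\eta/\theta\ge-a$, we also have $\max(W_{SB},W_{BS},W_{BB})=\rho^2b^2$.

### Case 2: Case 1 fails and $W=\rho^2b^2$

Normalize with $s'=1/W-1$. We take $p_0=P$ and $p_1=b-E$, where $P,E\ge0$ will be chosen below. Define
$$\omega=\frac{1-ab}h=1-\frac{ak}h,\qquad\Delta=\frac{b^2(\rho-a)}\theta\ge0,$$
$$\gamma=\rho b^2-\omega P,\qquad\delta=\Delta+(1-\omega)E,\qquad\alpha=p_0+\gamma-\delta,\qquad\beta=p_1+\delta-\gamma .$$
Suppose for now that
$$\alpha,\ \beta,\ \gamma,\ \delta,\ p_1,\ 1-p_0-p_1\ \ge0.\tag{4.6}$$
Since $\bar\varphi=\alpha\varphi_0+\beta\varphi_1+\gamma(\varphi_1-\varphi_0)+\delta(\varphi_0-\varphi_1)$, inequality (4.4) gives
$$\bar\varphi\le\Lambda:=\alpha\langle w_0,y_0\rangle+\beta\langle w_1,y_1\rangle+\langle\delta w_0-\gamma w_1,y_0-y_1\rangle .$$
By (4.5), it is enough to show that
$$Q:=W\|x_0\|^2-\mu\|x_2\|^2-\nu\|x_2-\bar y\|^2-2\nu\Lambda\ge0 .$$

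**Step 1: splitting $Q$.** Put $w=(\eta y_0-y_1)/h$ and $u=w_0-w$. Then $w_1=w-au$, and $Q$ is a quadratic form in $(u,y_0,y_1)$. From $(\rho-a)(\rho\theta-\eta)=0$ and $\eta+a\theta=\nu h^2$ we obtain
$$W-a^2b^2=\nu h^2\Delta,\quad W\theta+ab^2\eta=\nu h^2\rho b^2,\quad W\theta^2-b^2\eta^2=\nu h^2b^2(\rho\theta-\eta).\tag{4.7}$$
The coefficient of $\|u\|^2$ in $Q$ is $W-a^2b^2\ge0$. Those of $2\langle u,y_0\rangle$ and $2\langle u,y_1\rangle$ are
$$\frac{W\theta+ab^2\eta}h-\nu(1-ab)P-\nu h\gamma\qquad\text{and}\qquad\nu akp_1+\nu h\delta-\frac{W+ab^2}h-ab\xi .$$
Both vanish by (4.7). So we may set $u=0$.

**Step 2: the form at $u=0$.** Now $\Lambda=\langle w,\bar y\rangle$, so
$$Q=\mathcal N-\nu\|x_2-w-\bar y\|^2,\qquad\mathcal N:=W\|x_0\|^2-\|x_2\|^2+\nu\|x_2-w\|^2 .$$
Put $Z=k\eta/h>0$ and $A=1-b+Z=\omega+\xi$. Then
$$hx_0=\theta y_0-y_1,\qquad hx_2=(\nu hk-ab)y_1-b\eta y_0,\qquad x_2-w=(A+b)y_1-Zy_0 .$$
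Expanding with (4.7) gives $\mathcal N=\nu\big(n_0\|y_0\|^2-2n\langle y_0,y_1\rangle+n_1\|y_1\|^2\big)$, where
$$n_0=Z^2+b^2(\rho\theta-\eta),\qquad n=AZ+\rho b^2,\qquad n_1=A^2+c+\Delta .$$
This form is nonnegative for arbitrary $y_0,y_1$. Indeed, $\mu x_2+\nu w=\eta\xi(\mu x_0+\nu w)$, so
$$\mu\big(\|x_2\|^2-\nu\|x_2-w\|^2\big)=\eta^2\xi^2\|\mu x_0+\nu w\|^2-\nu\|w\|^2\le\mu W_{SS}\|x_0\|^2,$$
by maximizing over $w$. Hence $n^2\le n_0n_1$.

**Step 3: choosing $P$ and $E$.** Let $X=\min(\sqrt{n_1},\,n/Z)$ and $Y=n/X$. Then $A\le X\le\sqrt{n_1}$ and $Z\le Y\le\sqrt{n_0}$. Take $E=X-A$ and $P=Y-Z$. We get $x_2-w-\bar y=Xy_1-Yy_0$, so
$$Q=\nu(n_0-Y^2)\|y_0\|^2+\nu(n_1-X^2)\|y_1\|^2\ge0 .$$

**Step 4: checking (4.6).** The relation $XY=n$ reads $PX+EZ=\rho b^2$.

*Regime (S,B): $\rho=\eta/\theta$.* Here $n_0=Z^2$, so $P=0$ and $E=b^2h/(k\theta)$. Thus $\gamma=\rho b^2$ and $\delta=\gamma/\theta$, which gives $0\le\alpha\le\gamma$. Moreover,
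$$E+\gamma=b^2\,\frac{h+k\eta}{k(h+\eta)}\le b .$$
So $\gamma\le p_1\le1$ and $\beta=p_1-\alpha\ge0$.

*Regime (B,B): $\rho=a>0$.* Here $\Delta=0$ and $0\le\omega\le1$. Also $1-\omega\le Z$, because $a<\eta$. Hence $0\le\delta\le EZ\le ab^2$, which gives $E\le b^2h/k\le b$. Consequently $p_1\ge0$ and
$$\alpha=ab^2-\delta+(1-\omega)P\ge0,\qquad\beta=\omega(bh-E+P)\ge0 .$$
The two remaining conditions are clear if $P=0$. If $P>0$, then $X^2=n_1$, and
$$X(1-p_0-p_1)=X(X-Y)=n_1-n=(1-b)\omega+b(1-ab)\ge0 .$$
Finally, $\gamma\ge0$ follows from $PX\le ab^2$ once $X\ge\omega$. For $\xi\ge0$, we have $X\ge A\ge\omega$. For $\xi<0$,
$$X^2-\omega^2=\xi^2+2\omega\xi+c\ge(1+\xi)(b+\xi)\ge0 .$$

### Case 3: $W_{SS}$ exceeds the other three values

Rescale by $\ell$, increasing from $1$ to $2/\max(h,k)$. At the endpoint, either the first step equals $2$ and $W_{SS}\le W_{BS}$, or the second equals $2$ and (4.2) applies. So for some $\ell$, the value $W_{SS}$ equals the maximum of the other three. For that $\ell$, Case 1 or Case 2 proves (4.3) with $W=W_{SS}$.

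The parameter $1/W_{SS}-1=((\eta\xi)^{-2}-1)/\mu$ is multiplied by $\ell$ under rescaling. Scaling back therefore gives (4.3) for the original data. This proves the upper bound. □

## 4.4 Worst-case function

It remains to prove exactness. Piecewise quadratic examples for this problem were found in [Elo22], and related ones appear in [AP25]. On $\mathbb R$, take
$$f(x)=\tfrac12x^2-\tfrac\nu2\max(x-1,0)^2\in\mathcal F_{\mu,1}.$$
For $x\ge1$ we have $f'(x)=\mu x+\nu$ and $2\mu f(x)=f'(x)^2-\nu$. The ratio $2f(x_2)/x_0^2$ takes each of the four values:

| Value | Condition | $x_0$ | Trajectory |
|---|---|---|---|
| $W_{BB}$ | none | $1$ | $x_1=-a,\ x_2=ab$ |
| $W_{SB}$ | $\eta>0$ | $\theta/\eta$ | $x_1=1,\ x_2=-b$ |
| $W_{SS}$ | $\eta,\xi>0$ | $1/H(\eta\xi)$ | $f'(x_1)=\eta^{-1}\xi^{-2},\ f'(x_2)=(\eta\xi)^{-1}$ |
| $W_{BS}$ | $a,\xi>0$ | $-1/(aH(\xi))$ | $x_1=1/H(\xi),\ f'(x_2)=\xi^{-1}$ |

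A value whose condition fails is at most one that is attained:

- If $\eta\le0$, then $|\eta|\le a$. So $W_{SB}\le W_{BB}$ and $W_{SS}\le\eta^2H(\xi)\le W_{BS}$.
- If $\xi\le0$, then $H(\xi)\le\xi^2\le b^2$. So $W_{BS}\le W_{BB}$, and $W_{SS}\le W_{SB}$ by (4.2).
- If $a\le0<\xi$, then $W_{SS}$ is attained, and $W_{BS}\le W_{SS}$ amounts to $a^2(1-\nu\eta^2\xi^2)\le\eta^2(1-\nu\xi^2)$. This is affine in $\xi^2\in[0,1]$. It holds at $0$ because $|a|\le\eta$, and at $1$ because $a^2\le H(\eta)$ by (4.1).

A dilation adjusts $|x_0|$ to $R$. This completes the proof of Theorem 4.1. □

# Chapter 5. Conclusion

## 5.1 Research outcomes

For smooth convex functions and step sizes in $[0,1]$, the exact bound follows from the monotonicity of a Huber slope. This reduces [Dac19, Theorem 5.5] to the two estimates (3.1) and (3.2). For two steps in $[0,2]$, the four-regime formula is exact, with or without strong convexity. That second proof is longer and does use multipliers, but it can be checked by hand.

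## 5.2 Further research

Lemma 4.2 can be iterated to bound any number of steps in $[0,2]$. The result need not be exact, as the (S,B) regime already shows for two steps. The three-step (B,B,S) regime and the $N$-step conjectures of [Dac19] are not settled here.
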